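\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathrm{e}}

\begin{document}

\title{Convergence in Self-organizing Platoons of Heterogeneous Vehicles: A Short Scalar Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Liu, Mair, Yang, Baldi, Frasca and Althoff that spacing errors vanish in a self-organizing platoon of heterogeneous vehicles. As in the original result, the communication graph is undirected and connected, and the gains are stabilizing on average. We compare all signals with one running supremum. Up to terms that are negligible on this scale, each spacing error obeys a stable scalar equation of its own, and the supremum is then forced to be bounded. No closed-loop state matrix, Lyapunov function or perturbation theorem is needed. The original proof sets the input of the leading vehicle to zero, whereas ours allows any bounded piecewise continuous input. Exponential convergence follows from the same equations, and an example shows that the boundedness assumption cannot be dropped.
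\end{abstract}

\section{Introduction}

A platoon is a string of automated vehicles, each regulating the gap to the one ahead. In cooperative adaptive cruise control (CACC), a vehicle measures this gap and also receives the desired acceleration of its predecessor. For identical vehicles, Ploeg et al.\ \cite{ploeg11,ploeg14} designed a protocol under which each spacing error satisfies a third-order equation that does not involve the predecessor. This cancellation is lost when the engine time constants differ.

Heterogeneity has been addressed by adapting every vehicle to a prescribed reference model \cite{harfouch}; recent designs of this kind are analyzed via matrix Lyapunov equations \cite{pandey,wen}. Liu et al.\ \cite{liu}, building on \cite{baldi}, let the vehicles negotiate the common model by consensus, a mechanism they call \emph{self-organization}. Their main result \cite[Theorem~1]{liu} is that the spacing errors converge to zero. Its proof writes the leader and the followers as perturbed linear systems of order two and four, and applies the Routh--Hurwitz test. With the leader input set to zero, it then invokes a result on exponentially vanishing perturbations \cite[Lemma~1]{baldi} once per vehicle. We know of no other published proof.

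This work proves the theorem by combining two known ideas. The first is the cancellation of \cite{ploeg11,ploeg14}. The second comes from the growth-rate arguments of adaptive control \cite{nlv,na}: a signal that is asymptotically negligible with respect to its own running supremum is bounded. The point of the combination is to take the supremum over exactly those signals that multiply a parameter error. The cancellation can then be used \emph{before} anything is known about boundedness. For an undirected connected graph and gains that are stabilizing on average, we obtain the following:
\begin{itemize}
\item[a)] We prove convergence of the spacing errors from a single estimate, for the scalar equation $\dot x+\lambda x=f$. The proof uses no convergence rate of the consensus.
\item[b)] The same proof covers every bounded piecewise continuous leader input. We also show that the conclusion can fail for unbounded inputs.
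\item[c)] For such bounded inputs, we deduce that the spacing errors decay exponentially and that accelerations are asymptotically not amplified along the string. For zero input, we recover the exponential decay of the full state derived in \cite{liu}.
\end{itemize}

Sec.~\ref{sec:model} recalls the system. Sec.~\ref{sec:main} contains the complete proof, auxiliary facts included. Sec.~\ref{sec:more} derives the consequences in c), and Sec.~\ref{sec:end} concludes.

\section{CACC system structure}\label{sec:model}

We use the model of \cite{liu}. There are $M\ge2$ vehicles: vehicle $1$ leads, and $S_M=\{2,\dots,M\}$ indexes the followers. Position, velocity and acceleration obey
\begin{equation}\label{vehicle}
\dot q_i=v_i,\quad \dot v_i=a_i,\quad \tau_i\dot a_i=-a_i+w_i+u_{hm_i},
\end{equation}
where $\tau_i>0$ is the engine time constant, $w_i$ is the baseline input (written $u_{bl_i}$ in \cite{liu}), and $u_{hm_i}$ is a homogenizing input.

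\subsection{Baseline input}

Given a time headway $h>0$, follower $i$ has spacing error $e_i=q_{i-1}-q_i-hv_i$ and relative velocity $\nu_i=v_{i-1}-v_i$. The baseline inputs are generated by
\begin{align}
h\dot w_1+w_1&=u_r,\label{leader}\\
h\dot w_i+w_i&=w_{i-1}+K_{p_i}e_i+K_{d_i}\dot e_i+\xi_{hm_i}\label{baseline}
\end{align}
for $i\in S_M$, where $\xi_{hm_i}$ is a second homogenizing input. Throughout, the leader input $u_r$ is piecewise continuous; at its jumps, values and derivatives are taken from the right.

\subsection{Self-organizing input}

Each vehicle stores three variables $\bar\tau_i$, $\bar K_{p\tau_i}$, $\bar K_{d_i}$, initialized at $\tau_i$, $\tau_iK_{p_i}$, $K_{d_i}$. Each of the three families evolves by
\begin{equation}\label{consensus}
\dot z_i=\mu\sum_{j\in\mathcal N_i}(z_j-z_i),
\end{equation}
with its own gain $\mu=\mu_\tau,\mu_p,\mu_d>0$. Here $\mathcal N_i$ is the set of neighbors of $i$ in the communication graph. With $\bar K_{p_i}=\bar K_{p\tau_i}/\bar\tau_i$, the homogenizing inputs are
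\begin{equation}\label{aux}
\begin{split}
u_{hm_i}&=\frac{\bar\tau_i-\tau_i}{\bar\tau_i}(a_i-w_i),\\
\xi_{hm_i}&=(\bar K_{p_i}-K_{p_i})e_i+(\bar K_{d_i}-K_{d_i})\dot e_i.
\end{split}
\end{equation}

\subsection{Problem formulation}

Substitute \eqref{aux} into \eqref{vehicle} and \eqref{baseline}, and differentiate $e_i$ twice. The closed loop consists of \eqref{leader} and
\begin{align}
\bar\tau_i\dot a_i+a_i&=w_i, && 1\le i\le M,\label{cl-a}\\
h\dot w_i+w_i&=w_{i-1}+\bar K_{p_i}e_i+\bar K_{d_i}\dot e_i, && i\in S_M,\label{cl-w}\\
\ddot e_i&=a_{i-1}-a_i-h\dot a_i, && i\in S_M.\label{cl-e}
\end{align}
The \emph{group parameters} are
\[
\tau_0=\frac{\sum_i\tau_i}{M},\quad
K_{p_0}=\frac{\sum_i\tau_iK_{p_i}}{\sum_i\tau_i},\quad
K_{d_0}=\frac{\sum_iK_{d_i}}{M}.
\]
We call the gains \emph{stabilizing on average} if
\begin{equation}\label{gains}
K_{d_0}>\tau_0K_{p_0}>0.
\end{equation}
The conditions $K_{d_i}>\tau_iK_{p_i}>0$ assumed in \cite{liu} imply \eqref{gains} by summation. The problem is to show that $e_i\to0$ for all $i\in S_M$.

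\section{Convergence of the spacing errors}\label{sec:main}

We first record three standard facts, with their proofs, and then turn to the theorem.

\subsection{Preliminaries on consensus and scalar equations}

Write $D=d/dt$. A polynomial is \emph{Hurwitz} if all its roots have negative real part. The notation $f=o(m)$ means that $f(t)/m(t)\to0$ as $t\to\infty$.

\begin{proposition}[Average consensus, cf.\ \cite{fagnani}]\label{p:cons}
If the graph is undirected and connected, then $\bar\tau_i(t)>0$ for all $t\ge0$, and there is $\gamma>0$ such that
\begin{equation}\label{errors}
\bar\tau_i-\tau_0,\quad \dot{\bar\tau}_i,\quad \bar K_{p_i}-K_{p_0},\quad \bar K_{d_i}-K_{d_0}
\end{equation}
are all $O(\E^{-\gamma t})$.
\end{proposition}

\begin{proof}
Equation \eqref{consensus} reads $\dot z=-\mu Lz$, where $L$ is symmetric and $z^TLz$ is the sum of $(z_i-z_j)^2$ over the edges. Thus $L$ is positive semidefinite, and its kernel consists of the constant vectors. Diagonalizing $L$ shows that $z_i$ tends to the initial average and $\dot z_i$ to zero, both exponentially. Since $MI-L$ has nonnegative entries, the identity $\E^{-\mu tL}=\E^{-\mu Mt}\E^{\mu t(MI-L)}$ gives $\bar\tau_i(t)\ge\E^{-\mu_\tau Mt}\tau_i>0$. The claim for the quotient $\bar K_{p_i}$ follows because $\tau_0>0$.
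\end{proof}

In particular, the closed loop is a linear system with smooth time-varying coefficients, so its solutions exist for all $t\ge0$.

\begin{proposition}[Group polynomial]\label{p:cubic}
Under \eqref{gains}, the polynomial $P_0(s)=\tau_0s^3+s^2+K_{d_0}s+K_{p_0}$ is Hurwitz.
\end{proposition}

\begin{proof}
We use the positive-real argument of circuit theory. We have $P_0(0)>0$. For $s\ne0$ with $\re s\ge0$,
\[
\frac{P_0(s)}{s(\tau_0s+1)}=s+\frac{K_{p_0}}{s}+\frac{K_{d_0}-\tau_0K_{p_0}}{\tau_0s+1}\neq0,
\]
because the real parts of the first two terms are nonnegative and that of the third is positive.
\end{proof}

\begin{proposition}[Negligible forcing]\label{p:filter}
Let $m>0$ be a nondecreasing function and $P$ a Hurwitz polynomial of degree $n\ge1$. If $x$ solves $P(D)x=f$ with $f=o(m)$ piecewise continuous, then $x,\dot x,\dots,x^{(n)}$ are all $o(m)$.
\end{proposition}

\begin{proof}
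We allow complex values. If $P(s)=s+\lambda$ with $\sigma=\re\lambda>0$, variation of constants and the monotonicity of $m$ give, for $t\ge T$,
\begin{equation}\label{lag}
\frac{|x(t)|}{m(t)}\le\E^{-\sigma(t-T)}\frac{|x(T)|}{m(T)}+\frac1\sigma\sup_{r\ge T}\frac{|f(r)|}{m(r)}.
\end{equation}
Letting $t\to\infty$ and then $T\to\infty$ yields $x=o(m)$, and so $\dot x=f-\lambda x=o(m)$. For $n>1$, write $P(s)=(s+\lambda)Q(s)$. The first-order case gives $Q(D)x=o(m)$. Induction then covers $x,\dots,x^{(n-1)}$, and the equation itself covers $x^{(n)}$.
\end{proof}

\subsection{Stability analysis}

\begin{theorem}\label{t:main}
Let the communication graph be undirected and connected, let \eqref{gains} hold, and let $u_r$ be bounded. Then every solution of \eqref{vehicle}--\eqref{aux} satisfies $e_i(t)\to0$ as $t\to\infty$, for all $i\in S_M$.
\end{theorem}

\begin{proof}
Let $N(t)$ be the largest of the values $|e_i(t)|$, $|\dot e_i(t)|$ ($i\in S_M$) and $|\dot a_i(t)|$, $|\ddot a_i(t)|$ ($1\le i\le M$), and put
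\[
m(t)=1+\sup_{0\le r\le t}N(r).
\]
This function is finite and nondecreasing. It suffices to show that $e_i=o(m)$ and that $m$ is bounded.

\emph{1) The spacing errors are $o(m)$.} In \eqref{cl-a} and its derivative, replace $\bar\tau_i$ by $\tau_0$. The errors committed are $(\tau_0-\bar\tau_i)\dot a_i$ and $(\tau_0-\bar\tau_i)\ddot a_i-\dot{\bar\tau}_i\dot a_i$. Since the quantities \eqref{errors} tend to zero,
\begin{equation}\label{frozen}
\tau_0\dot a_i+a_i=w_i+o(m),\quad \tau_0\ddot a_i+\dot a_i=\dot w_i+o(m).
\end{equation}
Apply $\tau_0D+1$ to \eqref{cl-e}, and use \eqref{frozen} and then \eqref{cl-w}:
\begin{align*}
\tau_0\dddot e_i+\ddot e_i&=w_{i-1}-w_i-h\dot w_i+o(m)\\
&=-K_{p_0}e_i-K_{d_0}\dot e_i+o(m).
\end{align*}
Thus $P_0(D)e_i=o(m)$, and Propositions~\ref{p:cubic} and~\ref{p:filter} give
\begin{equation}\label{small}
e_i,\ \dot e_i,\ \ddot e_i=o(m),\qquad i\in S_M.
\end{equation}

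\emph{2) The function $m$ is bounded.} Otherwise $m\to\infty$, so $u_r=o(m)$. By \eqref{leader}, \eqref{cl-w} and \eqref{small},
\begin{equation}\label{chain}
h\dot w_1+w_1=o(m),\quad h\dot w_i+w_i=w_{i-1}+o(m).
\end{equation}
Proposition~\ref{p:filter} gives $w_i,\dot w_i=o(m)$ for $i=1,\dots,M$ in turn. Applied to the second equation in \eqref{frozen}, it then gives $\dot a_i,\ddot a_i=o(m)$. Hence $N=o(m)$. Choose $T$ such that $N\le m/2$ on $[T,\infty)$. For all $t\ge T$ we get $m(t)\le m(T)+m(t)/2$, that is, $m(t)\le2m(T)$, a contradiction.
\end{proof}

\begin{remark}[\emph{Comparison with state-space proofs}]
The proof in \cite{liu} makes $e_i$ vanish by showing first that the whole state of vehicle $i-1$ vanishes. A textbook variant would stack all vehicles and solve a Lyapunov equation for the limiting state matrix, as in \cite[Ch.~9]{khalil}. Both routes need the stability of a fourth-order block and a perturbation result for time-varying matrix systems. Both also conclude from the decay of the whole state, which fails if the leader keeps maneuvering. In the proof above, only scalar equations with constant coefficients are solved for the vehicles, and step~1 treats each follower without any prior estimate on its predecessor.
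\end{remark}

\begin{remark}[\emph{Unbounded leader inputs}]
The statement of \cite[Theorem~1]{liu} does not mention $u_r$, and its proof takes $u_r=0$. Some restriction is necessary. Let $M=2$ and $\tau_1\ne\tau_2$. Then $\bar\tau_2-\bar\tau_1=(\tau_2-\tau_1)\E^{-2\mu_\tau t}$ never vanishes, so the linear equation
\begin{equation}\label{counter}
(\bar\tau_2-\bar\tau_1)(h\ddot a_2+\dot a_2)+h\dot{\bar\tau}_2\dot a_2=\bar K_{p_2}
\end{equation}
has a smooth solution $a_2$ on $[0,\infty)$. Put $a_1=a_2+h\dot a_2$, define $w_1,w_2$ by \eqref{cl-a}, and define $u_r$ by \eqref{leader}. The left side of \eqref{counter} equals $h\dot w_2+w_2-w_1$. Hence \eqref{cl-w} and \eqref{cl-e} hold with $e_2\equiv1$, and the spacing error does not vanish for this smooth input.
\end{remark}

\section{Convergence rate and string stability}\label{sec:more}

We keep the hypotheses of Theorem~\ref{t:main}. Now that $m$ is known to be bounded, the equations in its proof give two further properties.

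\subsection{Exponential convergence}

Let $-\alpha<0$ be the largest real part of a root of $P_0$, and let $\gamma$ be as in Proposition~\ref{p:cons}. Let $X$ collect all $e_i,\nu_i,a_i,w_i$; this is the state considered in \cite{liu}.

\begin{proposition}[Decay rate]
Under the hypotheses of Theorem~\ref{t:main}, let $0<\epsilon<\min\{\alpha,\gamma\}$. Then $e_i,\dot e_i=o(\E^{-\epsilon t})$. If also $u_r=0$ and $\epsilon<\min\{1/h,1/\tau_0\}$, then $\|X(t)\|\le C\E^{-\epsilon t}\|X(0)\|$, with $C$ independent of $X(0)$.
\end{proposition}

\begin{proof}
Proposition~\ref{p:filter} remains true with $\E^{-\epsilon t}$ in place of $m$ if the roots of $P$ have real part less than $-\epsilon$. To see this, apply it with $m=1$ to $P(D-\epsilon)(\E^{\epsilon t}x)=\E^{\epsilon t}f$.

Every remainder in the derivation of $P_0(D)e_i=o(m)$ is a sum of quantities \eqref{errors} multiplied by signals now known to be bounded. It is therefore $O(\E^{-\gamma t})$, and \eqref{frozen} and \eqref{small} hold with $o(\E^{-\epsilon t})$ in place of $o(m)$.

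If $u_r=0$, so does \eqref{chain}. For $\epsilon<\min\{1/h,1/\tau_0\}$ we obtain successively that $w_i$, $a_i$ and $\nu_i=\dot e_i+ha_i$ are $o(\E^{-\epsilon t})$. Since $X(t)$ is linear in $X(0)$, applying this to a basis of initial states gives $C$.
\end{proof}

\subsection{Asymptotic string stability}

String stability is obtained in \cite[Remark~2]{liu} from the transfer function $1/(hs+1)$ of the limiting homogeneous platoon. The following counterpart holds along the time-varying closed loop itself.

\begin{proposition}[No asymptotic amplification]
Under the hypotheses of Theorem~\ref{t:main},
\[
\limsup_{t\to\infty}|a_M|\le\dots\le\limsup_{t\to\infty}|a_1|\le\limsup_{t\to\infty}|u_r|.
\]
\end{proposition}

\begin{proof}
Inequality \eqref{lag} is valid for any bounded forcing. With $m=1$, it shows that $\theta\dot x+x=g+o(1)$, with $\theta>0$ and $g$ bounded, implies $\limsup|x|\le\limsup|g|$. Apply this to \eqref{leader}, then to $\tau_0\dot a_1+a_1=w_1+o(1)$ from \eqref{frozen}, and then to $h\dot a_i+a_i=a_{i-1}+o(1)$ from \eqref{cl-e} and \eqref{small}.
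\end{proof}

\section{Conclusions and future work}\label{sec:end}

This work reduced the convergence theorem of \cite{liu} to one cancellation and one scalar estimate. For an undirected connected graph and gains that are stabilizing on average, the spacing errors vanish exponentially under any bounded piecewise continuous leader input.

Like the original theorem, the result concerns the nominal closed loop. It would be interesting to see whether a running supremum also gives a convergence proof when the acceleration constraints, the observer or the safety layer of \cite{liu} are active.

\end{document}
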